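\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}

\title{Optimal Online and Offline Ratios for Submodular Maximization\\ with Bounded Euler Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone submodular and DR-submodular objectives, not necessarily concave, that satisfy $\ip{\nabla H(u)}{u}\geq(1+\alpha)H(u)$ for some $\alpha\in(-1,0)$. This condition allows total curvature arbitrarily close to one. We determine the optimal ratio for every $\alpha$, both online and offline. For online allocation and online submodular welfare it is $\frac{1+\alpha^2}{(1-\alpha)^2}$. For offline maximization over a matroid or a convex set it is $1-\frac1e+\frac{1}{e(e^s-1-s)}$, where $(2+s)e^{-s}=1+\alpha$. Both ratios are attained, up to any $\epsilon$, in polynomial time. They exceed the classical $\frac12$ and $1-\frac1e$ for every $\alpha>-1$.
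\end{abstract}

\section{Introduction}
Two constants govern the maximization of monotone submodular functions. Offline, the best ratio under a cardinality or matroid constraint is $1-\frac1e$ \cite{nwf,nw,ccpv}. Online, when items arrive in adversarial order and must be allocated at once, the greedy algorithm obtains $\frac12$ \cite{lln}, and no efficient algorithm does better unless $\mathrm{NP}=\mathrm{RP}$ \cite{kpv}. The standard way past these constants is to bound the total curvature \cite{cc,svw}. This forces the objective to be within a constant factor of a linear function, and so it excludes even $\sqrt{|S|}$.

Sadeghi, Eghbali and Fazel \cite{sef} proposed a different measure for functions with the Diminishing Returns (DR) property, adapting a parameter from concave online optimization \cite{ef}. Their parameter $\alpha$ is the infimum of $\ip{\nabla H(u)}{u}/H(u)-1$. It measures the failure of Euler's identity for linear functions, so we call it the \emph{Euler curvature}. They showed that $-\alpha$ is at most the total curvature. It can be much smaller: every sum of square roots of non-negative modular functions has $\alpha\geq-\frac12$.

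What can be guaranteed in terms of $\alpha$ when the objective is not concave? The analysis of \cite{sef} does not settle this, because it passes through a formula for the conjugate of $H$ that requires concavity (Section \ref{sec:dual}). To our knowledge, no general guarantee beyond $\frac12$ and $1-\frac1e$ has been established for this class. We answer the question exactly. Our contributions are the following:
\begin{itemize}
\item \textbf{Online.} The optimal competitive ratio for online allocation is
\[
\rho_\on(\alpha)=\frac{1+\alpha^2}{(1-\alpha)^2}.
\]
The impossibility result holds already for online submodular welfare, against randomized algorithms with unlimited computation. In particular, the ratio $\frac{1}{1-\alpha}$, which greedy obtains for concave objectives \cite{ef}, is out of reach of every algorithm once concavity is dropped.
\item \textbf{Offline.} The optimal approximation ratio over a matroid, or over a convex set such as a packing polytope, is
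\[
\rho_\off(\alpha)=1-\frac1e+\frac{1}{e\,(e^s-1-s)},\qquad\text{where $s>0$ solves }(2+s)e^{-s}=1+\alpha .
\]
Exceeding it takes exponentially many queries, even under a single budget constraint.
\item \textbf{Infeasible queries are necessary.} As $\alpha\to-1$, the gain of $\rho_\off$ over $1-\frac1e$ is nearly linear in $1+\alpha$. An algorithm that evaluates the objective only within the budget, as greedy does, has an exponentially small gain.
\end{itemize}
A bound on total curvature lets one subtract a fixed linear function from the objective \cite{svw}. No useful linear part need exist here. Instead, we apply the curvature condition at one point, which combines the unknown optimum with a dilated copy of the current solution. This shows that the current solution keeps some value on top of the optimum, and that value takes the place of the linear part. The main difficulty in the online lower bound is that the hard objective must satisfy the curvature condition at every allocation, however uneven in time. We arrange this by averaging a hard instance over many time scales.

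Our offline result allows any number of budgets. Our online result isolates the effect of curvature: it has no budgets linking different steps, and hence no dependence on the range of value-to-weight ratios that appears in \cite{sef}.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $x\preceq y$ for the entrywise order. The $j$-th partial derivative is $\nabla_j$, and $\Pi_F$ is the Euclidean projection onto $F$. Products, minima, powers and exponentials of vectors are taken entrywise. For example, $(1-x)y$ has entries $(1-x_j)y_j$. For a set $S$, let $x(S)=\sum_{j\in S}x_j$. Throughout, $\alpha\in(-1,0)$ and $\delta:=-\alpha$.

\section{Diminishing Returns and Euler curvature}
\begin{definition}
A continuously differentiable $H:[0,1]^N\to\mathbb{R}$ is \emph{monotone DR-submodular} if $\nabla H(u)\succeq\nabla H(v)\succeq0$ whenever $u\preceq v$. The class $\cH_\alpha$ consists of all such functions, in any dimension, with $H(0)=0$ and
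\begin{equation}\label{eq:euler}
\ip{\nabla H(u)}{u}\geq(1+\alpha)H(u)\qquad\forall u\in[0,1]^N.
\end{equation}
\end{definition}
Integrating the gradient along a segment gives
\begin{equation}\label{eq:dr}
\ip{\nabla H(v)}{v-u}\leq H(v)-H(u)\leq\ip{\nabla H(u)}{v-u}\qquad\text{for }u\preceq v .
\end{equation}
For a monotone submodular set function $f$ with $f(\emptyset)=0$, the corresponding condition is
\begin{equation}\label{eq:set}
\sum_{j\in S}\big(f(S)-f(S\setminus\{j\})\big)\geq(1+\alpha)f(S)\qquad\forall S\subseteq[N].
\end{equation}
In words, the marginal contributions of the members of a set account for a fixed share of its value. Let $H(u)=\E_{S\sim u}f(S)$ be the multilinear extension of $f$. Then $\ip{\nabla H(u)}{u}$ is the expectation of the left side of \eqref{eq:set}, so \eqref{eq:set} implies $H\in\cH_\alpha$. Conversely, by \eqref{eq:dr}, the restriction of any $H\in\cH_\alpha$ to $\{0,1\}^N$ satisfies \eqref{eq:set}, and it is monotone submodular.

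\subsection{Examples of functions with bounded Euler curvature}
\textbf{Bounded total curvature.} A function of total curvature $\kappa$ satisfies \eqref{eq:set} with $\alpha=-\kappa$ \cite{sef}.

\noindent\textbf{Sums and powers.} Condition \eqref{eq:set} is preserved by non-negative combinations. Raising $f$ to a power $p\in(0,1)$ multiplies the constant $1+\alpha$ by $p$, since $a^p-b^p\geq pa^{p-1}(a-b)$. For non-negative weights, this covers the objectives $\sum_i(\sum_{j\in S}w_{ij})^p$ with $\alpha=p-1$, the softened facility location objectives $\sum_i\|(w_{ij})_{j\in S}\|_q$ with $\alpha=\frac1q-1$, and nested combinations of these.

\noindent\textbf{Experiment design.} For positive semidefinite matrices $A_j$ and $p\in(0,1)$, the function $f(S)=\mathrm{tr}(A_S^p)$ with $A_S=\sum_{j\in S}A_j$ is monotone submodular \cite{sagnol}. Concavity of the trace power, applied on the range of $A_S$, gives $f(S)-f(S\setminus\{j\})\geq p\,\mathrm{tr}(A_S^{p-1}A_j)$. Summing over $j\in S$ gives \eqref{eq:set} with $\alpha=p-1$.

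The last two families contain $|S|^p$, whose total curvature tends to one as $N$ grows.

\section{Problem Statement}
The coordinates $[N]$ are divided into blocks $B_1,\dots,B_m$, and $x_t$ denotes block $t$ of $x$. Given $H\in\cH_\alpha$ and non-empty compact convex sets $F_t$, we consider
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\mbox{maximize}&H(x)\\
\mbox{subject to}&x_t\in F_t\subseteq[0,1]^{B_t}\quad\forall t\in[m].
\end{array}
\end{equation}
We denote the optimal value by $\OPT$ and the value obtained by an algorithm by $\ALG$.

In the \emph{online} problem, an adversary fixes the instance in advance. At step $t$ the algorithm learns $F_t$ and the restriction of $H$ to vectors supported on $B_1\cup\dots\cup B_t$. It then chooses $x_t$ irrevocably. The separable case $H=\sum_{i=1}^nH_i(x_{i,1},\dots,x_{i,m})$ is the model of \cite{sef} with zero costs. If in addition each $F_t$ is the simplex $\{x_t\succeq0:\sum_ix_{i,t}\leq1\}$, we obtain \emph{online submodular welfare} with $n$ agents and $m$ divisible items. In the version with indivisible items, each agent has a set function satisfying \eqref{eq:set}.

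The \emph{offline} problem is the case $m=1$, with access to $H$ through value and gradient queries. The set $F_1$ may be a matroid polytope, or may be defined by any number of linear budget constraints.

\subsection{Dual Problem}\label{sec:dual}
The dual of \eqref{eq:prob} involves the conjugate $H^*(w)=\inf_y(\ip{w}{y}-H(y))$. The analysis in \cite{sef} uses the bound $H^*(\nabla H(u))\geq\alpha H(u)$, and Definition 4.1 of that paper identifies this bound with \eqref{eq:euler}. The two agree for concave $H$, but not in general. The function $H(x)=x_1+x_2-\frac12x_1x_2$ belongs to $\cH_{-1/3}$. Yet for $u=(1,0)$, the choice $y=(0,1)$ shows that $H^*(\nabla H(u))\leq-\frac12<-\frac13H(u)$.

The bound becomes valid if the dual variable is scaled. For $v=y+(1-y)u$, inequalities \eqref{eq:euler} and \eqref{eq:dr} give
\[
H(y)\leq H(v)-\ip{\nabla H(v)}{v-y}\leq\delta H(v)+\ip{\nabla H(v)}{y}\leq\delta H(u)+(1+\delta)\ip{\nabla H(u)}{y}.
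\]
Thus $H^*((1-\alpha)\nabla H(u))\geq\alpha H(u)$. This leads only to the ratio $\frac1{1-2\alpha}$. To reach the optimal ratios, we also use gradients at other points.

\section{Dilated Sequential algorithm and Ratio Analysis}
\subsection{Dilated Sequential Algorithm}
The algorithm follows a vector field $g$, which combines gradients at or below the current point $x$ with gradients at a dilated point $z\succeq x$.

For the online problem, let $u_{\leq t}$ be $u$ with all blocks after $t$ set to zero. Let $\nabla^\circ H(u)$ be the vector whose block $t$ equals block $t$ of $\nabla H(u_{\leq t})$. Define
\begin{gather}
\sigma=\frac{1-\delta}{1+\delta},\qquad z=\min\{1,x/\sigma\},\nonumber\\
g^\on(x)=\tfrac12(1-x)\nabla^\circ H(x)+\tfrac\sigma2(1+\sigma z)\nabla^\circ H(z).\label{eq:gon}
\end{gather}
Block $t$ of $g^\on(x)$ depends only on $x_{\leq t}$ and can be computed at step $t$.

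For the offline problem, let $s>0$ be the unique solution of $(2+s)e^{-s}=1-\delta$. Note that $s>1$. Put $\beta=1-e^{-s}$ and $M=\beta+\delta s$, and define
\begin{gather}
u_\tau=1-e^{-\tau x},\qquad\bar u=\int_0^se^{\tau-s}u_\tau\,d\tau,\qquad z=\min\{1,\beta x+\bar u\},\nonumber\\
g^{(1)}=\int_0^1e^{\tau-1}(1-\tau x)\nabla H(\tau x)\,d\tau,\qquad
g^{(2)}=\int_0^se^{\tau-s}(1-u_\tau)\nabla H(u_\tau)\,d\tau,\nonumber\\
g^\off(x)=g^{(1)}+\frac{1}{eM}\big(g^{(2)}+z\nabla H(z)\big).\label{eq:goff}
\end{gather}
Let $\Gamma_t=\max_{j\in B_t}\nabla_jH(0)$ and $\Gamma=\max_t\Gamma_t$. Block $t$ of either field has an unbiased estimate with entries in $[0,2\Gamma_t]$ that uses at most three gradients. For $g^\off$, sample $\tau$ in each integral with density proportional to $e^\tau$, and note that $M\geq\beta\geq1-\frac1e$. If $H$ is the multilinear extension of $f$, each $\nabla_jH(u)$ can further be replaced by $f(S\cup\{j\})-f(S\setminus\{j\})$ with $S\sim u$.

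\begin{algorithm}[h]
\caption{Dilated Sequential Algorithm}
\begin{algorithmic}
\STATE \textbf{Input}: $\alpha$, $K$, and the field $g=g^\on$ (online) or $g=g^\off$ (offline)
\FOR{$t=1$ {\bfseries to} $m$}
\STATE Receive $F_t$ and choose any $x_t(1)\in F_t$
\FOR{$k=1$ {\bfseries to} $K$}
\STATE Draw an estimate $\hat g_t(k)$ of block $t$ of $g(\tilde x_1,\dots,\tilde x_{t-1},x_t(k),0,\dots,0)$
\STATE $x_t(k+1)=\Pi_{F_t}\big(x_t(k)+\hat g_t(k)/(2\Gamma_t\sqrt K)\big)$ \quad\COMMENT{no move if $\Gamma_t=0$}
\ENDFOR
\STATE \textbf{Output:} $\tilde x_t=x_t(k)$ for a uniformly random $k\in[K]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Competitive and Approximation Ratio Analysis}
Both guarantees follow from an inequality of the form
\begin{equation}\label{eq:lin}
\rho\,H(y)\leq H(x)+\ip{g(x)}{y-x}\qquad\forall x,y\in[0,1]^N.
\end{equation}
We prove it for $(\rho_\on,g^\on)$ and for $(\rho_\off,g^\off)$. No Lipschitz assumption on the gradient is needed, and the sets $F_t$ need not contain the origin.

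\begin{theorem}\label{thm:on}
For every $\alpha\in(-1,0)$, the optimal competitive ratio over $\cH_\alpha$ is $\rho_\on(\alpha)=\frac{1+\alpha^2}{(1-\alpha)^2}$. More precisely:
\begin{enumerate}
\item[(i)] The Dilated Sequential algorithm with $g^\on$ satisfies $\E[\ALG]\geq\rho_\on(\alpha)\,\OPT-2N\Gamma/\sqrt K$.
\item[(ii)] For every $\epsilon>0$ and every randomized online algorithm, there is an instance of online submodular welfare with all $H_i\in\cH_\alpha$ on which $\E[\ALG]\leq(\rho_\on(\alpha)+\epsilon)\,\OPT$. The same holds for indivisible items and set functions satisfying \eqref{eq:set}.
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in Appendix \ref{app:on}.\end{proof}

\begin{theorem}\label{thm:off}
For every $\alpha\in(-1,0)$, the optimal offline ratio over $\cH_\alpha$ is $\rho_\off(\alpha)=1-\frac1e+\frac1{e(e^s-1-s)}$. More precisely:
\begin{enumerate}
\item[(i)] For $m=1$, the algorithm with $g^\off$ satisfies $\E[\ALG]\geq\rho_\off(\alpha)\,\OPT-2N\Gamma/\sqrt K$.
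\item[(ii)] For every $\epsilon>0$, no randomized algorithm making $2^{o(N)}$ value and gradient queries has ratio $\rho_\off(\alpha)+\epsilon$ under a single budget $\|x\|_1\leq r$. The same holds for set functions satisfying \eqref{eq:set} under a cardinality constraint.
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in Appendix \ref{app:off}.\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$\alpha$&$\to0$&$-0.1$&$-0.25$&$-0.5$&$-0.75$&$\to-1$\\
\midrule
$\rho_\off(\alpha)$&$1$&$0.901$&$0.800$&$0.704$&$0.655$&$1-1/e$\\
$\rho_\on(\alpha)$&$1$&$0.835$&$0.680$&$0.556$&$0.510$&$1/2$\\
\bottomrule
\end{tabular}
\caption{The optimal ratios.}
\end{table}

\begin{remark}\textbf{Discrete problems.}
Apply the algorithm to multilinear extensions. For welfare, and for a matroid with its loops deleted, we have $\Gamma\leq\OPT$. So $K=\lceil(2N/\epsilon)^2\rceil$ makes the additive error at most $\epsilon\,\OPT$. Online, giving item $t$ to agent $i$ with probability $\tilde x_{i,t}$, independently over $t$, preserves the expected welfare. Offline, pipage rounding \cite{ccpv} turns a point of the matroid polytope into an independent set without loss in expectation. Both ratios therefore hold for the discrete problems, up to $\epsilon$, in polynomial time.
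\end{remark}

\begin{remark}\label{rem:hard}\textbf{Stronger forms of the offline bound.}
If the total curvature is also at most $\kappa$, the optimal ratio over matroids is the larger of $\rho_\off(\alpha)$ and the ratio $1-\frac\kappa e$ of \cite{svw}. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has ratio $\rho_\off(\alpha)+\epsilon$ even when $f$ is given by a program that evaluates it to any requested precision. Both claims are proved in Appendix \ref{app:rem}.
\end{remark}

\begin{remark}\label{rem:domain}\textbf{Where the curvature condition is needed.}
The proof of Theorem \ref{thm:off}(i) uses \eqref{eq:euler} only at points below $y+sx$ with $x,y$ feasible. It therefore suffices to assume \eqref{eq:euler} at points that use at most $1+s$ times each budget. In \cite{sef}, $\alpha$ is measured only within the budget. Our impossibility results apply to that weaker assumption too. However, when $1+\alpha<\frac1e$, it allows no offline improvement over $1-\frac1e$ at all (Appendix \ref{app:rem}).
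\end{remark}

The dilated point $z$ is usually infeasible, and this cannot be avoided. With $p=1+\alpha\to0$, we have $\rho_\off(\alpha)-(1-\frac1e)\sim\frac{p}{e\ln(1/p)}$. Feasible queries give far less.

\begin{theorem}\label{thm:feas}
Let $p=1+\alpha\leq\frac1{100}$ and $A=\lfloor e^{1/(40p)}\rfloor$. Under the budget $\|x\|_1\leq r$, a randomized algorithm that makes $2^{o(N)}$ queries, all at feasible points, has ratio at most $(1-\frac1e)/(1-\frac2A)$ over $\cH_\alpha$. The same holds for set functions satisfying \eqref{eq:set}.
\end{theorem}
\begin{proof}The proof is in Appendix \ref{app:feas}.\end{proof}
In particular, neither the greedy algorithm \cite{nwf} nor the Frank--Wolfe variant of \cite{bian} attains $\rho_\off(\alpha)$ for $\alpha$ near $-1$.

\section{Related Work}
\textbf{Offline maximization and curvature.} Conforti and Cornu\'ejols \cite{cc} introduced total curvature. The closest predecessor of Theorem \ref{thm:off} is the optimal ratio $1-\frac\kappa e$ of Sviridenko, Vondr\'ak and Ward \cite{svw}. Other refinements include averaged versions of total curvature \cite{ijb}, closeness to an M$^\natural$-concave function \cite{sy}, sharpness \cite{pst}, and curvature for non-monotone functions \cite{ck}. Tight ratios are known for explicitly given concave coverage objectives \cite{bff}, and on that narrower class they can be higher than ours. Limits of feasible queries in a different regime are studied in \cite{origin}.

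\noindent\textbf{Online allocation.} For concave objectives, Devanur and Jain \cite{dj} found the optimal ratio in the separable case, and Eghbali and Fazel \cite{ef} analyzed greedy algorithms in terms of $\alpha$. Patton \cite{patton} obtained $1-\frac1e$ for all concave DR-submodular objectives, using gradients at dilated points; see \cite{kmps} for another proof. Without concavity, greedy has ratio $\frac12$ \cite{lln}, or $\frac1{1+\kappa}$ under total curvature $\kappa$ \cite{cc}. The matching bound of $\frac12$ in \cite{kpv} is computational, whereas Theorem \ref{thm:on}(ii) is information-theoretic.

\noindent\textbf{Techniques.} Inequality \eqref{eq:lin} is an upper-linearization in the sense of Pedramfar and Aggarwal \cite{pa}, and our inner loop is online gradient ascent \cite{zink}. The field $g^{(1)}$ is a variant of the non-oblivious gradients of \cite{fw,zhang}, and the path $u_\tau$ comes from measured continuous greedy \cite{fns}. Our offline hard instance is the usual planted coverage function \cite{nw,vondrak} plus a linear term, as in \cite{svw}. What is new is that it is extremal for Euler curvature. The online hard instance starts from a nested coverage function modeled on that of Feldman, Norouzi-Fard, Svensson and Zenklusen \cite{fnsz}. We combine it with the fact that a bounded sequence looks locally constant at most scales, which appears in online learning in \cite{fkt}.

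\section{Conclusion}
We determined the optimal online and offline ratios for monotone submodular objectives as functions of their Euler curvature. The parameter proposed in \cite{sef} does control both problems without concavity, including for objectives that are far from linear. The ratios differ from the one suggested by concave duality, and offline they cannot in general be reached with feasible queries. We have not determined the optimal offline ratio when $\alpha$ is close to zero and is measured only within the budget.

\appendix
\section*{Appendices}
\section{Common Tools}
\begin{lemma}\label{lem:basic}
Let $H\in\cH_\alpha$, fix $y\in[0,1]^N$, and let $T(u)=H(y+(1-y)u)-H(y)$. For every $z\in[0,1]^N$:
\begin{enumerate}
\item[(a)] $H(y)+T(z)\leq H(z)+\ip{(1-z)\nabla H(z)}{y}$.
\item[(b)] There is $\ell\succeq0$ with $\ip{\ell}{z}=T(z)$ and $\ip{\ell}{u}\leq T(u)$ for all $0\preceq u\preceq z$.
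\item[(c)] $H(z)\leq\delta H(y)+(1+\delta)T(z)+\ip{z\nabla H(z)}{y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=y+z-yz$, so that $H(v)=H(y)+T(z)$. Part (a) is \eqref{eq:dr} for $z\preceq v$.

For (b), note that $T$ is monotone DR-submodular with $T(0)=0$. Write $u^j$ for $u$ with all entries after the $j$-th set to zero, and $e_j$ for the $j$-th unit vector. Put $\ell_j=(T(z^j)-T(z^{j-1}))/z_j$, or $\ell_j=0$ if $z_j=0$. Then $\ip\ell z=T(z)$. For $u\preceq z$, the DR property and concavity in coordinate $j$ give
\[
T(u^j)-T(u^{j-1})\geq T(z^{j-1}+u_je_j)-T(z^{j-1})\geq\ell_ju_j .
\]
Summing over $j$ proves (b).

For (c), write $v=(v-y)+(v-z)+yz$. By \eqref{eq:euler}, \eqref{eq:dr} and $\nabla H(v)\preceq\nabla H(z)$,
\[
(1-\delta)H(v)\leq\ip{\nabla H(v)}{v}\leq T(z)+\big(H(v)-H(z)\big)+\ip{\nabla H(z)}{yz}.
\]
Rearranging proves (c).
\end{proof}

\begin{lemma}\label{lem:oga}
Suppose that \eqref{eq:lin} holds and that block $t$ of $g(x)$ depends only on $x_{\leq t}$, for every $t$. Then $\E[\ALG]\geq\rho\,\OPT-2N\Gamma/\sqrt K$.
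\end{lemma}
\begin{proof}
Let $y$ be optimal. If $\Gamma_t=0$, block $t$ of $g$ vanishes. Otherwise let $\theta=1/(2\Gamma_t\sqrt K)$. Projection onto $F_t$ does not increase the distance to $y_t$, so
\[
2\theta\ip{\hat g_t(k)}{y_t-x_t(k)}\leq\|y_t-x_t(k)\|_2^2-\|y_t-x_t(k+1)\|_2^2+4\theta^2\Gamma_t^2|B_t|.
\]
Summing over $k$ gives $\frac1K\sum_k\ip{\hat g_t(k)}{y_t-x_t(k)}\leq2|B_t|\Gamma_t/\sqrt K$. The estimates are conditionally unbiased and $\tilde x_t$ is a uniformly chosen iterate. Hence the left side has expectation $\E\ip{g_t(\tilde x)}{y_t-\tilde x_t}$. Sum over $t$ and apply \eqref{eq:lin} at $x=\tilde x$.
\end{proof}

For the lower bounds, define
\[
\cD H(u)=(1-\delta)H(u)-\ip{\nabla H(u)}{u},
\]
so that \eqref{eq:euler} reads $\cD H\leq0$. The operator $\cD$ is linear, commutes with linear substitutions of the variables, and multiplies a linear function by $-\delta$. Suppose that $G$ and $\tilde G$ are defined on a box in the non-negative orthant containing the origin, and that $G(0)=\tilde G(0)=0$. Integrating along rays gives
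\begin{equation}\label{eq:pert}
\sup\|\nabla G-\nabla\tilde G\|_\infty\leq\epsilon\ \Longrightarrow\ |G(u)-\tilde G(u)|\leq\epsilon\|u\|_1,\quad|\cD G(u)-\cD\tilde G(u)|\leq2\epsilon\|u\|_1 .
\end{equation}
We also use that sums and non-negative linear substitutions preserve monotonicity and the DR property.

\section{Proof of Theorem \ref{thm:on}}\label{app:on}
\subsection{The guarantee}
By Lemma \ref{lem:oga}, it suffices to prove \eqref{eq:lin}. The map $\nabla^\circ H$ is antitone, and
\begin{equation}\label{eq:causal}
\nabla H(u)\preceq\nabla^\circ H(u),\qquad\ip{\nabla^\circ H(u)}{u}\leq\sum_t\big(H(u_{\leq t})-H(u_{\leq t-1})\big)=H(u).
\end{equation}
Fix $x,y$ and let $z=\min\{1,x/\sigma\}$, $\mu=\nabla^\circ H(x)$ and $w=\nabla^\circ H(z)$. Then $\sigma z\preceq x\preceq z$ and $0\preceq w\preceq\mu$. Lemma \ref{lem:basic}(a) at $x$, together with \eqref{eq:causal}, gives
\begin{equation}\label{eq:on1}
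H(y)+T(x)\leq H(x)+\ip{(1-x)\mu}{y}\leq2H(x)-\ip{\mu}{x^2}+\ip{(1-x)\mu}{y-x}.
\end{equation}
At the dilated point, we have
\begin{align*}
H(y)+T(z)&\leq(1+\sigma)H(z)+\ip{w}{(1-z)y-\sigma z}\\
&\leq(1-\sigma)H(y)+2T(z)+\ip{w}{(1+\sigma z)y-\sigma z}.
\end{align*}
The first line uses Lemma \ref{lem:basic}(a) and \eqref{eq:causal}. The second uses Lemma \ref{lem:basic}(c), $\nabla H(z)\preceq w$, and the identities $(1+\sigma)\delta=1-\sigma$ and $(1+\sigma)(1+\delta)=2$. Rearranging and multiplying by $\sigma$,
\[
\sigma^2H(y)\leq\sigma T(z)+\ip{w}{\sigma x-\sigma^2z(1-x)}+\sigma\ip{(1+\sigma z)w}{y-x}.
\]
By Lemma \ref{lem:basic}(b), $\sigma T(z)=\ip{\ell}{\sigma z}\leq\ip\ell x\leq T(x)$. Also $\sigma x-\sigma^2z(1-x)\preceq x^2$. Indeed, its $j$-th entry equals $\sigma x_j^2$ if $x_j\leq\sigma$, and is at most $\sigma x_j\leq x_j^2$ otherwise. Therefore
\begin{equation}\label{eq:on2}
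\sigma^2H(y)\leq T(x)+\ip{\mu}{x^2}+\sigma\ip{(1+\sigma z)w}{y-x}.
\end{equation}
Adding \eqref{eq:on1} and \eqref{eq:on2} gives $(1+\sigma^2)H(y)\leq2H(x)+2\ip{g^\on(x)}{y-x}$. Since $\frac{1+\sigma^2}{2}=\frac{1+\delta^2}{(1+\delta)^2}=\rho_\on$, part (i) follows.

\subsection{The lower bound}
Fix $\epsilon\in(0,1)$ and an integer $n\geq1/\epsilon$. Let $R=[0,n]\times[0,1]$ and $c=(1-\delta)^2/4$. Each item will have a hidden owner. For a given agent, the variable $b$ measures the items it receives that it owns, and $a$ measures the others it receives.

\paragraph{Step 1: a target in two variables.} Let $G_\on(a,b)=\frac{a+b}{1+a}$ on $R$. Then
\begin{equation}\label{eq:target}
\cD G_\on=(a+b)\Big(\frac{1-\delta}{1+a}-\frac1{(1+a)^2}\Big)\leq c\,(a+b),\qquad G_\on\leq\frac{a}{1+a}+b\leq\frac{1+a}4+b .
\end{equation}

\paragraph{Step 2: a function that hides its last stage.} For an integer $J$, put $\eta=J^{-1/2}$. For $\xi=(\xi_1,\dots,\xi_J)\in R^J$ with $\xi_j=(a_j,b_j)$, define
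\[
G(\xi)=\sum_{j=1}^J\big(1-e^{-\eta(a_j+b_j)}\big)\prod_{k<j}e^{-\eta(1+a_k)} .
\]
This function vanishes at the origin and has the following property:
\begin{equation}\label{eq:hide}
\text{if $\xi_k=0$ for all $k>j$, then $G(\xi)$ depends on $\xi_j$ only through $a_j+b_j$.}
\end{equation}
It is also monotone DR-submodular. To see this, write $G=1-U_1$, where $U_{J+1}=1$ and
\[
U_j=e^{-\eta a_j}\big(e^{-\eta b_j}-e^{-\eta}+e^{-\eta}U_{j+1}\big).
\]
Consider the non-negative smooth functions whose first partial derivatives are all non-positive and whose second partial derivatives are all non-negative. This class is closed under sums and products. It contains the positive constants, $e^{-\eta a_j}$ and $e^{-\eta b_j}-e^{-\eta}$, and hence it contains $U_1$.

On the diagonal $\xi_1=\dots=\xi_J=(a,b)$, the value of $G$ is
\[
\bar G(a,b)=\frac{1-e^{-\eta(a+b)}}{1-e^{-\eta(1+a)}}\big(1-e^{-\sqrt J(1+a)}\big).
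\]
As $J\to\infty$, this converges to $G_\on$ uniformly on $R$, together with its gradient. Fix $J$ so that the values and the partial derivatives differ by at most $\epsilon$.

\paragraph{Step 3: the cost of leaving the diagonal.} Let $(\bar a,\bar b)$ be the mean of $\xi_1,\dots,\xi_J$, and let $\Var(\xi)=\frac1J\sum_j\|\xi_j-(\bar a,\bar b)\|_2^2$. We claim that there is $C>0$ such that, on all of $R^J$,
\begin{align}
\cD G(\xi)&\leq(c+3\epsilon)(\bar a+\bar b)+C\,\Var(\xi),\label{eq:var1}\\
G(\xi)&\leq\tfrac14(1+\bar a)+\bar b+2\epsilon+C\,\Var(\xi).\label{eq:var2}
\end{align}
First take $C=0$. On the diagonal, $\cD G=\cD\bar G$. By \eqref{eq:pert} and \eqref{eq:target}, inequality \eqref{eq:var2} is strict at every diagonal point, and \eqref{eq:var1} is strict at every non-zero diagonal point. Inequality \eqref{eq:var1} also holds near the origin, because $\cD G\leq G-\ip{\nabla G}{\xi}=O(\|\xi\|_1^2)$ while $\bar a+\bar b=\|\xi\|_1/J$. So both inequalities hold on a relatively open neighborhood of the diagonal. Its complement in $R^J$ is compact, and $\Var$ is bounded away from zero there. A large enough $C$ proves the claim.

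\paragraph{Step 4: the instance.} Take a complete $J$-ary tree of depth $d\geq Cn^2/\epsilon$. Each leaf holds $n$ items, and the $m=nJ^d$ items arrive leaf by leaf, from left to right. Independently for each leaf, a uniformly random bijection assigns its items to the $n$ agents as their owners.

Fix an agent $i$ and a vector in $[0,1]^m$ of amounts given to it. For a leaf $v$, let $b_v$ be the amount of the item in $v$ that $i$ owns, and let $a_v$ be the total amount of the other items in $v$. For an internal node $v$, let $(a_v,b_v)$ be the mean over its children, and let $\xi^v\in R^J$ list the pairs of its children from left to right. Write $(a_*,b_*)$ for the pair at the root. Let $\E_v$ denote the average obtained by choosing a level uniformly from $\{0,\dots,d-1\}$ and then a node uniformly in that level. Define
\[
H_i=\E_v\,G(\xi^v)+\lambda\,(a_*+b_*),\qquad\lambda=\frac{c+4\epsilon}{\delta}.
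\]
This function is monotone DR-submodular and vanishes at the origin.

We have $\E_v(a_v,b_v)=(a_*,b_*)$. Moreover, $\Var(\xi^v)$ is the mean of $a^2+b^2$ over the children of $v$, minus $a_v^2+b_v^2$. The sum over levels therefore telescopes. At every leaf, $a_v^2+b_v^2\leq n(a_v+b_v)$, so
\[
C\,\E_v\Var(\xi^v)\leq\frac{Cn}{d}(a_*+b_*)\leq\frac\epsilon n(a_*+b_*)\leq\epsilon .
\]
Averaging \eqref{eq:var1} now gives $\cD H_i\leq(c+4\epsilon-\delta\lambda)(a_*+b_*)=0$. Thus $H_i\in\cH_\alpha$ for every choice of owners. Averaging \eqref{eq:var2} gives
\begin{equation}\label{eq:value}
H_i\leq\tfrac14+\big(\tfrac14+\lambda\big)(a_*+b_*)+b_*+3\epsilon .
\end{equation}

\paragraph{Step 5: the owners are revealed too late.} Fix a leaf $v$, and restrict $H_i$ to the items of $v$ and of earlier leaves. The terms $G(\xi^{v'})$ with $v'$ not an ancestor of $v$ do not involve the items of $v$. If $v'$ is an ancestor of $v$, then all children of $v'$ after the one containing $v$ carry the pair $(0,0)$. By \eqref{eq:hide}, its term depends on the items of $v$ only through their total amount. So does the linear term. The restriction therefore does not depend on the owners in $v$ or in later leaves.

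Consequently, the allocation of the items of $v$ by an online algorithm is independent of their owners. The expected total amount of these $n$ items given to their owners is at most $1$. Summing over agents, the root pairs satisfy $\E\sum_ib_*^{(i)}\leq1\leq\epsilon n$ and $\sum_i(a_*^{(i)}+b_*^{(i)})\leq n$. By \eqref{eq:value},
\[
\E[\ALG]\leq n\big(\tfrac12+\lambda+4\epsilon\big),
\]
and this bound also holds for some fixed choice of owners. Giving every item to its owner shows that $\OPT\geq n(\bar G(0,1)+\lambda)\geq n(1-\epsilon+\lambda)$. As $\epsilon\to0$, the ratio of the two bounds tends to
\[
\frac{\delta/2+c}{\delta+c}=\frac{1+\delta^2}{(1+\delta)^2}=\rho_\on .
\]
The allocation to owners is integral, so the argument also applies to the restrictions of the $H_i$ to $\{0,1\}^m$. This proves part (ii).\qed

\section{Proof of Theorem \ref{thm:off}}\label{app:off}
\subsection{The guarantee}
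We use the notation of \eqref{eq:goff}.
\begin{lemma}\label{lem:scalar}
For every $x\in[0,1]^N$, we have $x\preceq z\preceq sx$, $u_s\preceq z$, and
\[
(1+\delta)z-\bar u\preceq Mx,\qquad u_s-(1-x)z\preceq Mx^2 .
\]
\end{lemma}
\begin{proof}
All claims are entrywise, so let $x$ be a scalar. Put $\zeta(x)=\beta x+\bar u(x)$, so that $z=\min\{1,\zeta\}$. The function $\bar u$ is concave and non-decreasing, with $\bar u(0)=0$ and $\bar u(1)=\beta-se^{-s}<1$. Hence $\zeta(1)=2-(2+s)e^{-s}=1+\delta$, and concavity gives $\zeta\geq x$. From $u_\tau\leq\tau x$ we get $\bar u\leq(s-\beta)x$, that is, $\zeta\leq sx$. Thus $x\leq z\leq sx$. Also
\begin{equation}\label{eq:over}
\zeta-1=\beta x-(1-\bar u(x))\leq\beta x-x(1-\bar u(1))=\delta x .
\end{equation}
Since $\frac{d}{d\tau}u_\tau=x(1-u_\tau)$, integrating the derivative of $e^{\tau-s}u_\tau$ gives $u_s=\beta x+(1-x)\bar u$. So $u_s\leq\min\{1,\zeta\}=z$. Next,
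\[
(1+\delta)z-\bar u\leq(\zeta-\bar u)+\delta sx=Mx,\qquad u_s-(1-x)z=\beta x^2+(1-x)(\zeta-z).
\]
If $\zeta\leq1$, the last term vanishes. Otherwise $sx>1$, and \eqref{eq:over} gives $\zeta-z\leq\delta x\leq\delta sx^2$. In both cases $u_s-(1-x)z\leq Mx^2$.
\end{proof}

Fix $x,y$. Let $\ell$ be given by Lemma \ref{lem:basic}(b) for this $z$, and put
\[
w=\nabla H(z),\qquad Q=\ip{\ell}{x}+\ip{w}{x^2}.
\]
We first show that $H(x)$ gains $Q/e$ over the classical bound, and then that $Q$ is large.

For $\tau\in[0,1]$ we have $\tau x\preceq z$, so $T(\tau x)\geq\tau\ip\ell x$ and $\nabla H(\tau x)\succeq w$. Apply Lemma \ref{lem:basic}(a) at $\tau x$ and write $y=x+(y-x)$ in its inner product. This gives
\[
H(\tau x)+\frac{d}{d\tau}H(\tau x)\geq H(y)+\tau Q-\ip{(1-\tau x)\nabla H(\tau x)}{y-x}.
\]
Multiplying by $e^{\tau-1}$ and integrating over $[0,1]$,
\begin{equation}\label{eq:off1}
H(x)\geq\Big(1-\frac1e\Big)H(y)+\frac Qe-\ip{g^{(1)}}{y-x}.
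\end{equation}
For $\tau\in[0,s]$ we have $u_\tau\preceq z$ and $\frac d{d\tau}H(u_\tau)=\ip{(1-u_\tau)\nabla H(u_\tau)}{x}$. In the same way,
\[
H(u_\tau)+\frac{d}{d\tau}H(u_\tau)\geq H(y)+\ip{\ell}{u_\tau}-\ip{(1-u_\tau)\nabla H(u_\tau)}{y-x}.
\]
Multiply by $e^{\tau-s}$, integrate over $[0,s]$, and use $H(z)\geq H(u_s)+\ip{w}{z-u_s}$. We obtain
\[
H(z)\geq\beta H(y)+\ip{\ell}{\bar u}+\ip{w}{z-u_s}-\ip{g^{(2)}}{y-x}.
\]
On the other hand, Lemma \ref{lem:basic}(c) says that $H(z)\leq\delta H(y)+(1+\delta)\ip\ell z+\ip{zw}{y}$. Comparing the two bounds and using Lemma \ref{lem:scalar} with $\ell,w\succeq0$,
\begin{align}
(\beta-\delta)H(y)&\leq\ip{\ell}{(1+\delta)z-\bar u}+\ip{w}{u_s-(1-x)z}+\ip{g^{(2)}+zw}{y-x}\nonumber\\
&\leq MQ+\ip{g^{(2)}+zw}{y-x}.\label{eq:off2}
\end{align}
The definition of $s$ gives $\beta-\delta=(1+s)e^{-s}$ and $M=(1+s)(1-(1+s)e^{-s})$. Hence $\frac{\beta-\delta}{M}=\frac1{e^s-1-s}$. Substituting the lower bound on $Q$ from \eqref{eq:off2} into \eqref{eq:off1} proves \eqref{eq:lin} for $(\rho_\off,g^\off)$. Lemma \ref{lem:oga} with $m=1$ proves part (i).

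\subsection{The lower bound}\label{app:offlb}
\paragraph{Step 1: a target in two variables.} Let $G_\off(a,b)=1-(1-b)e^{-a}$ on $\mathbb{R}_+\times[0,1]$. We claim that
\begin{equation}\label{eq:target2}
\cD G_\off(a,b)\leq e^{-s}(a+b).
\end{equation}
Both sides are affine in $b$, so it suffices to check $b=1$ and $b=0$. The tangent bound $e^{-a}\geq e^{-s}(1+s-a)$ gives $\cD G_\off(a,1)=1-\delta-e^{-a}\leq e^{-s}(1+a)$. Using this inside an integral,
\[
\cD G_\off(a,0)=\int_0^ae^{\tau-a}(1-\delta-e^{-\tau})\,d\tau\leq e^{-s}\int_0^ae^{\tau-a}(1+\tau)\,d\tau=e^{-s}a .
\]

\paragraph{Step 2: hiding the second variable.} Fix $\eta\in(0,\frac15)$ and define
\begin{equation}\label{eq:gamma}
\gamma(b)=\begin{cases}e^{-b}&\text{if }0\leq b\leq\eta,\\ e^{-\eta}(1+\eta-b)&\text{if }\eta\leq b\leq1.\end{cases}
\end{equation}
This function is continuously differentiable, convex and decreasing. It satisfies $\eta e^{-\eta}\leq\gamma(b)\leq e^{-b}$, $|\gamma'(b)+1|\leq\eta$ and $|\gamma(b)-(1-b)|\leq\eta$. Define $\omega$ by $\omega(0)=0$ and $\omega'(\tau)=\min\{1,\max\{0,\tau/\eta^2-1\}\}$. Put $G(a,b)=\omega(1)-\omega(e^{-a}\gamma(b))$. Then $G(0,0)=0$ and
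\[
\nabla G=\omega'\big(e^{-a}\gamma(b)\big)\,e^{-a}\,\big(\gamma(b),-\gamma'(b)\big).
\]
Every factor is non-negative and non-increasing, so $G$ is monotone DR-submodular. Where $\omega'=1$, the entries of $\nabla G$ and $\nabla G_\off$ differ by at most $\eta$. Elsewhere $e^{-a}\leq2\eta e^\eta\leq3\eta$, and the entries of both lie in $[0,3\eta]$. By \eqref{eq:pert} and \eqref{eq:target2}, the function
\[
h(a,b)=G(a,b)+\lambda(a+b),\qquad\lambda=\frac{e^{-s}+6\eta}{\delta},
\]
satisfies $\cD h\leq0$ and $h(0,1)\geq1-3\eta+\lambda$.

Let $h_0(\tau)=\omega(1)-\omega(e^{-\tau})+\lambda\tau$ and $L=2\ln(1/\eta)$. If $b<\eta$ or $a+b>L$, then $h(a,b)=h_0(a+b)$, and the gradients agree as well. Also $h_0(1)\leq1-\frac1e+\lambda$.

\paragraph{Step 3: the instance.} Let $N=\lceil2L/\eta\rceil r$, and let $O$ be a uniformly random $r$-element subset of $[N]$. Define
\begin{equation}\label{eq:plant}
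H_O(x)=h\big(x([N]\setminus O)/r,\ x(O)/r\big).
\end{equation}
Then $H_O\in\cH_\alpha$ and $\OPT\geq h(0,1)$. Call $x$ \emph{revealing} if $\|x\|_1\leq Lr$ and $x(O)\geq\eta r$. At all other points, $H_O$ has the same value and gradient as $H_0(x)=h_0(\|x\|_1/r)$. A fixed $x$ with $\|x\|_1\leq Lr$ has $\E\,x(O)\leq\eta r/2$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, it is revealing with probability at most $e^{-\eta^2r/2}$.

Fix the random bits of an algorithm and run it on $H_0$. Its $2^{o(N)}$ queries and its output do not depend on $O$. So, with probability $1-o(1)$ as $r\to\infty$, none of them is revealing. In that event the run on $H_O$ is identical, and its output has value at most $h_0(1)$. The ratio of the algorithm is therefore at most
\[
\frac{1-1/e+\lambda}{1-3\eta+\lambda}.
\]
As $\eta\to0$, we have $\lambda\to e^{-s}/\delta=1/(e^s-2-s)$, and this bound tends to $\rho_\off$. The argument applies unchanged to the restriction of $H_O$ to $\{0,1\}^N$. This proves part (ii).\qed

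\subsection{Proofs of Remarks \ref{rem:hard} and \ref{rem:domain}}\label{app:rem}
\paragraph{Total curvature.} The construction remains valid for any larger $\lambda$. The partial derivatives of $h$ lie in $[\lambda,1+\lambda]$, so the total curvature is at most $1/(1+\lambda)$. For $\kappa\in(0,1]$, replacing $\lambda$ by $\max\{\lambda,1/\kappa-1\}$ gives the bound $\max\{\rho_\off,1-\kappa/e\}$.

\paragraph{Explicit functions.} We follow the method of Dobzinski and Vondr\'ak \cite{dv}. Take a formula on $q$ variables with at most one satisfying assignment, and let $r$ be the least prime above $Lq/\eta^2$. The ground set is $\mathbb{F}_r^2$. Let $O$ be the graph of the polynomial of degree less than $q$ whose coefficients are the satisfying assignment, or $O=\emptyset$ if there is none. Let $f$ be the set function given by \eqref{eq:plant}.

The algorithm of \cite{gs} lists, in polynomial time, all polynomials of degree less than $q$ that pass through more than $\sqrt{q|S|}$ points of a set $S$. For $|S|\leq Lr$ we have $\eta r>\sqrt{q|S|}$. From the formula alone, we can therefore decide whether $S$ is revealing, and recover the assignment if it is. In either case we can evaluate $f(S)$. For small $\eta$ and a satisfiable formula, an algorithm with ratio $\rho_\off+\epsilon$ must output a revealing set with probability at least $\epsilon/2$. It thus finds the assignment, which implies $\mathrm{NP}=\mathrm{RP}$ by \cite{vv}.

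\paragraph{Curvature only within the budget.} For $a+b\leq1$, we have $\frac{a+b}2\leq1-e^{-a-b}\leq G_\off\leq a+b-ab$ and
\[
\ip{\nabla G_\off}{(a,b)}=e^{-a}(a+b-ab)\geq G_\off/e .
\]
If $1-\delta<\frac1e$, it follows that $\cD G_\off\leq-\frac12(\frac1e-1+\delta)(a+b)$ on this triangle. By \eqref{eq:pert}, $\cD G\leq0$ there for small $\eta$. So the instance with $\lambda=0$ satisfies \eqref{eq:euler} within the budget, and Step 3 bounds the ratio by $(1-\frac1e)/(1-3\eta)$.

\section{Proof of Theorem \ref{thm:feas}}\label{app:feas}
We have $A\geq12$. Let $\eta=2/A$ and take $\gamma$ from \eqref{eq:gamma}. Define $\phi$ on $[0,A]$ by $\phi(0)=0$ and the following derivative: $\phi'(a)=e^{-a}$ on $[0,1]$, $\phi'$ decreases affinely from $\frac1e$ to $p$ on $[1,2]$, and $\phi'(a)=2p/a$ on $[2,A]$. Then
\[
\phi(A)\leq1-\tfrac1e+\tfrac12\big(\tfrac1e+p\big)+2p\ln A\leq0.9 .
\]
Put $h(a,b)=1-(1-\phi(a))\gamma(b)$. Its gradient $(\phi'\gamma,-(1-\phi)\gamma')$ is non-negative and non-increasing. We have $a\phi'(a)\geq a/e\geq p\,\phi(a)$ on $[0,1]$, and $a\phi'(a)\geq p\geq p\,\phi(a)$ on $[1,A]$. Also $-b(1-\phi)\gamma'\geq0.1\,e^{-\eta}b\geq p(1-\gamma)$. Hence
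\[
\ip{\nabla h}{(a,b)}\geq p\,\phi\gamma+p(1-\gamma)=p\,h .
\]
With $N=Ar$, the function $H_O$ defined from this $h$ by \eqref{eq:plant} therefore lies in $\cH_\alpha$, and $\OPT\geq h(0,1)\geq1-\eta$.

A fixed feasible $x$ has $\E\,x(O)\leq\eta r/2$, so $x(O)<\eta r$ except with probability $e^{-\eta^2r/2}$. At such a point, $H_O$ has the same value and gradient as $1-e^{-\|x\|_1/r}$. As in Step 3 of Appendix \ref{app:offlb}, the algorithm obtains at most $1-\frac1e$ with probability $1-o(1)$. Its ratio is at most $(1-\frac1e)/(1-\eta)$, and the same argument applies on $\{0,1\}^N$.\qed

\end{document}
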